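# Closed-Loop Risk and Cost of Replanning in Chance-Constrained Path Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained path integral control computes a plan that leaves a safe set with probability at most $\Delta$. A model predictive controller discards this plan after a short time $h$ and solves the problem again with the same $\Delta$. This paper asks how safe the resulting closed loop is. Two cases are treated, both with bounded state costs and an unconstrained risk strictly between zero and one. For a fixed deadline and exactly executed plans, the failure probability tends to zero as $h\to0$ for every $\Delta\le1/2$, without ellipticity or boundary regularity. The cost asymptotically exceeds that of the hard-constrained optimum by at least an explicit amount, which increases with $\Delta$ and is infinite for $\Delta\ge1/2$. For a moving horizon with held controls, smooth elliptic dynamics and a smooth bounded safe set, the failure probability over a fixed time has exact order $h^{1/2-\Delta}$, $1/\log(1/h)$ or $1$, according as $\Delta$ is below, at or above $1/2$. For $\Delta<1/2$, rollout errors of size $\varepsilon$ change the upper bound to $(\sqrt h+\varepsilon)^{1-2\Delta}$, and this order is attained.

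## I. INTRODUCTION

A guarantee attached to a plan says little about a controller that keeps changing its plan. Chance-constrained path integral control (CC-PIC) [2], [3], which builds on [4], [5], limits the exit probability of a diffusion through a Lagrange multiplier found by dual ascent. If the multiplier is computed once and kept, an active constraint is met with equality.

Modali and Tanaka [1] recently bounded the error that discretized rollouts cause in this probability, for a fixed multiplier. Their Algorithm 1 runs dual ascent until it converges or the horizon shifts. If that loop is rerun after each shift, the multiplier moves with the state, and two questions arise. First, how often does the closed loop fail? Second, how much does the accuracy of the exit functionals then matter?

Probability constraints are known to be time inconsistent [6]. Huang et al. [7] showed that a discrete-time replanner can spend its whole tolerance at every step, and also observed conservative behavior in experiments. Closed-loop guarantees have been obtained by modifying the constraint [7]–[9]. For the unmodified controller, a union bound over the plans gives about $\Delta t/h$ up to time $t$, which is vacuous for small $h$. Chen and Zhou [10] studied the limit of ever more frequent reoptimization in mean–variance investment and proved that it is inefficient. We use their limiting procedure. We know of no earlier result that identifies the order of the closed-loop exit risk under replanning.

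The mechanism can be described informally. At distance $z$ from the boundary, with unit noise, a hard constraint produces the inward drift $1/z$. The re-solved chance constraint produces $(1-\Delta)/z$. This is the drift of a Bessel process of dimension $3-2\Delta$, which avoids the origin exactly when $\Delta\le1/2$. The proofs make this precise with classical scale functions [11, Sec. 5.5] and perturbations of them.

We make three contributions.

1. For a fixed deadline, exactly executed plans and $\Delta\le1/2$, we show that the failure probability vanishes as $h\to0$. For $\Delta<1/2$ we compute the cost of the limiting closed loop. It exceeds the hard-constrained cost and *increases* as the constraint is relaxed. Degenerate noise and arbitrary open safe sets are allowed.

2. For a moving horizon, under elliptic and smoothness conditions like those of [1], we give matching upper and lower bounds on the failure probability. For $\Delta<1/2$ the order is $h^{1/2-\Delta}$, so the tolerance sets the exponent of the risk.

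3. In the same setting we find the sharp dependence on rollout error. Accuracy beyond $O(\sqrt h)$ does not change the order of the risk.

All three hold when the multiplier, correctly initialized, receives as little as one dual step per period, with gain at most $4\lambda$.

Section II defines the controllers. Sections III and IV treat the fixed deadline and the moving horizon. Section V compares the cases and draws the consequences for rollout accuracy.

### A. Notation

We write $z^+=\max(z,0)$, and $H(\cdot\,|\,\cdot)$ for relative entropy. The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ denotes two-sided bounds up to such constants. The replanning times are $t_k=kh$.

## II. PROBLEM FORMULATION

Let $D\subset\mathbb R^d$ be open, and consider

$$dX_t=\big(f(X_t)+G(X_t)u_t\big)\,dt+B(X_t)\,dW_t,\qquad X_0=x_0\in D, \tag{1}$$

under the matching condition $a:=BB^\top=\lambda GR^{-1}G^\top$, with $\lambda>0$. Let $\tau_D$ be the first exit time from $D$. For a horizon $T$, set $\tau=\tau_D\wedge T$ and $\Phi=\mathbf 1\{\tau_D<T\}$. The state cost is

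$$S=\phi_1\Phi+\phi_2(X_T)(1-\Phi)+\int_0^\tau q(X_t)\,dt .$$

CC-PIC minimizes $\mathbb E[S+\frac12\int_0^\tau u^\top Ru\,dt]$ subject to $\mathbb E\Phi\le\Delta$, where $\Delta\in(0,1)$.

### A. A single plan

Let $\mathbb P$ govern the uncontrolled system on the augmented Brownian filtration. Let $\mathbb P_0$ have density proportional to $e^{-S/\lambda}$ with respect to $\mathbb P$. As in [5], a control is identified with the law $\mathbb Q\ll\mathbb P$ that it induces. Girsanov's theorem turns its cost into

$$J(\mathbb Q)=\mathbb E_{\mathbb Q}S+\lambda H(\mathbb Q|\mathbb P)=J_0+\lambda H(\mathbb Q|\mathbb P_0), \tag{2}$$

where $J_0=-\lambda\log\mathbb Ee^{-S/\lambda}$. We take (2) as the definition of the cost.

Uncontrolled rollouts from $x$ estimate the two exit functionals

$$r(x)=\mathbb E_x\big[e^{-S/\lambda}(1-\Phi)\big],\qquad v(x)=\mathbb E_x\big[e^{-S/\lambda}\Phi\big].$$

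The unconstrained optimum $\mathbb P_0$ has risk $p=v/(r+v)$, and we put $p_0=p(x_0)$.

Write the multiplier as $\eta=\lambda y$. By (2), the minimizer of the Lagrangian has density proportional to $e^{-y\Phi}$ with respect to $\mathbb P_0$. We call it the *plan* with multiplier $y$. Its risk and the optimal multiplier are

$$\pi(p,y)=\frac{e^{-y}p}{1-p+e^{-y}p},\qquad y^*(p)=\Big(\log\frac{(1-\Delta)p}{\Delta(1-p)}\Big)^+. \tag{3}$$

For smooth data, the initial control of the plan is $\lambda R^{-1}G^\top\nabla\log(r+e^{-y}v)$ [2], [3].

The hard-constrained problem, $\Delta=0$, is solved by $\mathbb P_0(\,\cdot\mid\Phi=0)$, at cost

$$J_{\rm hard}=J_0-\lambda\log(1-p_0).$$

### B. Two ways of replanning

*Fixed deadline.* At each $t_k<T$ the controller chooses a multiplier $y_k$ for the remaining interval $[t_k,T]$. It follows the corresponding plan exactly until $t_{k+1}\wedge T$.

*Moving horizon.* At each $t_k$ the controller plans over $[t_k,t_k+T]$. It forms estimates $\hat r_k,\hat v_k>0$ and $\hat r_k',\hat v_k'\in\mathbb R^d$ of $r,v,\nabla r,\nabla v$ at $X_{t_k}$. It then chooses $y_k$ and holds the control

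$$u_k=\lambda (R^{-1}G^\top)(X_{t_k})\,\frac{\hat r_k'+e^{-y_k}\hat v_k'}{\hat r_k+e^{-y_k}\hat v_k} \tag{4}$$

on $[t_k,t_{k+1})$. The estimates may be random but do not anticipate $W$.

We write $\hat p_k$ for the unconstrained risk used at $t_k$. It is exact in the first case and equals $\hat v_k/(\hat r_k+\hat v_k)$ in the second.

### C. Assumptions

Section III uses only the first two assumptions. Section IV uses all four.

**Assumption 1 (Basic data).** The coefficients $f,G,B$ are locally Lipschitz with at most linear growth, and $R$ is locally Lipschitz and positive definite. The constant $\phi_1$ and the continuous functions $\phi_2,q$ are nonnegative and bounded. Moreover, $0<p_0<1$.

**Assumption 2 (Multiplier update).** The initial multiplier is $y_0=y^*(\hat p_0)$. For $k\ge1$, either $y_k=y^*(\hat p_k)$, or $y_k$ is obtained from $y_{k-1}$ by one or more steps

$$y\leftarrow\big(y+g\,(\pi(\hat p_k,y)-\Delta)\big)^+ \tag{5}$$

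with a fixed gain $g\in(0,4]$. These choices are nonanticipating. If $\hat p_k=1$, failure is already certain and we set $y_k=0$.

Step (5) is the dual ascent of [1] with gain $\lambda g$, projected onto $\eta\ge0$.

**Assumption 3 (Elliptic regularity).** The set $D$ is bounded with $C^4$ boundary. The functions $f,B,q$ are $C^3$ near $\overline D$, and $a$ is positive definite on $\overline D$.

As functions of the state and the horizon, $r$ and $v$ then solve a uniformly parabolic equation, with lateral values $0$ and $e^{-\phi_1/\lambda}$. Boundary Schauder estimates at positive times, the strong maximum principle and Hopf's lemma [13, Chs. 2–4] give

$$\begin{gathered} r,v\in C^2(\overline D),\qquad \min_{\overline D}v>0,\qquad 0<r\le1\ \text{ in }D,\\ r=0\ \text{ and }\ \nabla r\ne0\ \text{ on }\partial D.\end{gathered} \tag{6}$$

**Assumption 4 (Rollout accuracy).** There is $\varepsilon\ge0$ such that, whenever $x=X_{t_k}\in D$ and $r(x)\ge\varepsilon$,

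$$\Big|\frac{\hat r_k}{r(x)}-1\Big|+|\hat v_k-v(x)|+|\hat r'_k-\nabla r(x)|+|\hat v'_k-\nabla v(x)|\le\sqrt{\frac{\varepsilon}{r(x)}} .$$

Exact evaluation corresponds to $\varepsilon=0$. If $r$ and $v$ are computed with uniform error $\varepsilon'$, finite differences of spacing $\sqrt{\varepsilon'\hat r_k}$ satisfy the assumption with $\varepsilon=C\varepsilon'$.

Both cases rely on the following property of the update.

**Lemma 1 (Contraction).** Let $\theta=1-g\Delta(1-\Delta)/e$. Under Assumption 2, if $\hat p_k<1$ and $|y_{k-1}-y^*(\hat p_k)|\le1$, then

$$|y_k-y^*(\hat p_k)|\le\theta\,|y_{k-1}-y^*(\hat p_k)| .$$

*Proof.* It suffices to treat one step. Write $p=\hat p_k$, and note that $\partial_y\pi=-\pi(1-\pi)$.

If $p\ge\Delta$, then $\pi(p,y^*)=\Delta$. Since $|\partial_y\log(\pi(1-\pi))|\le1$, we have $\Delta(1-\Delta)/e\le\pi(1-\pi)\le1/4$ for $|y-y^*|\le1$. On this interval the unprojected map fixes $y^*$ and has slope in $[0,\theta]$. Projection cannot increase the distance to $y^*\ge0$.

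If $p<\Delta$, then $y^*=0$, and the new value lies between $0$ and the value obtained for $p=\Delta$. ∎

## III. REPLANNING WITH A FIXED DEADLINE

This section reduces the closed loop to one scalar process, the conditional unconstrained risk

$$P_t=\mathbb P_0(\Phi=1\mid\mathcal F_t).$$

It is a $\mathbb P_0$-martingale with $P_0=p_0$ and $P_T=\Phi$. It is continuous, being a ratio of two Brownian martingales with positive denominator. Here $\hat p_k=P_{t_k}$.

The plan made at $t_k$ has conditional density proportional to $e^{-y_k\Phi}$, and

$$\mathbb E_0[e^{-y_k\Phi}\mid\mathcal F_t]=1-(1-e^{-y_k})P_t,\qquad t\ge t_k.$$

The closed-loop law $\mathbb Q^h$ therefore has, with respect to $\mathbb P_0$, the density martingale

$$Z^h_t=\prod_{k:\,t_k<T}\frac{1-(1-e^{-y_k})P_{t\wedge t_{k+1}}}{1-(1-e^{-y_k})P_{t\wedge t_k}},\qquad t\le T. \tag{7}$$

### A. Failure probability

Define

$$b(p)=\frac{(p-\Delta)^+}{p(1-p)},\qquad s(p)=\int_0^p\exp\Big(2\int_0^xb\Big)\,dx .$$

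Then $s'=1$ on $[0,\Delta]$, and

$$s'(p)=\Big(\frac\Delta p\Big)^{2\Delta}\Big(\frac{1-\Delta}{1-p}\Big)^{2-2\Delta},\qquad p\ge\Delta. \tag{8}$$

In particular, $s(1)=\infty$ exactly when $\Delta\le1/2$.

**Theorem 1 (Vanishing risk).** Under Assumptions 1 and 2,

$$\limsup_{h\to0}\mathbb Q^h(\tau_D<T)\le s(p_0)/s(1).$$

If $\Delta\le1/2$, then $\mathbb Q^h$ converges in total variation to a law $\mathbb Q^*$ with $\mathbb Q^*(\tau_D<T)=0$.

*Proof.* Fix $\alpha\in(p_0,1)$, and put

$$T_\alpha=\inf\{t:P_t\ge\alpha\}\wedge T,\qquad \Omega_\alpha=\{\textstyle\sup_{t\le T}P_t<\alpha\}.$$

On $\Omega_\alpha$ we have $T_\alpha=T$ and $P_T=\Phi=0$. Off $\Omega_\alpha$ we have $P_{T_\alpha}=\alpha$.

*Convergence up to $T_\alpha$.* Let $m_h$ be the modulus of continuity at scale $h$ of $t\mapsto y^*(P_t)$ on $[0,T_\alpha]$. Almost surely $m_h\to0$. When $m_h\le1-\theta$, Lemma 1 and induction give

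$$|y_k-y^*(P_{t_k})|\le\theta m_h/(1-\theta)\qquad\text{for }t_k<T_\alpha.$$

By (7), on $[t_k,t_{k+1}]$,

$$dZ^h_t=-Z^h_t\,\beta(P_t,y_k)\,dP_t,\qquad \beta(p,y)=\frac{1-e^{-y}}{1-(1-e^{-y})p}.$$

The function $\beta$ is Lipschitz on $[0,\alpha]\times[0,\infty)$, and (3) gives $\beta(p,y^*(p))=b(p)$. Hence $\beta(P_t,y_k)\to b(P_t)$ uniformly on $[0,T_\alpha)$, almost surely. It follows that, in $\mathbb P_0$-probability,

$$Z^h_{T_\alpha}\to Z_\alpha:=\exp\Big(-\int_0^{T_\alpha}b(P)\,dP-\frac12\int_0^{T_\alpha}b(P)^2\,d\langle P\rangle\Big). \tag{9}$$

A bounded integrand against a bounded continuous martingale gives a BMO martingale. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale [12, Thm. 2.3]. Thus $\mathbb E_0Z_\alpha=1$, and by Scheffé's lemma (9) holds in $L^1(\mathbb P_0)$.

*The hitting probability.* Under $\mathbb Q_\alpha:=Z_\alpha\mathbb P_0$, Girsanov's theorem gives

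$$dP_t=dM_t-b(P_t)\,d\langle P\rangle_t,\qquad t\le T_\alpha, \tag{10}$$

with $M$ a local martingale. Since $s''=2bs'$, the process $s(P_{t\wedge T_\alpha})$ is a bounded $\mathbb Q_\alpha$-martingale. Therefore

$$\kappa_\alpha:=\mathbb Q_\alpha(\Omega_\alpha^c)=s(p_0)/s(\alpha).$$

As $\Omega_\alpha\in\mathcal F_{T_\alpha}$, we obtain $\mathbb Q^h(\Phi=1)\le\mathbb Q^h(\Omega_\alpha^c)\to\kappa_\alpha$. Letting $\alpha\uparrow1$ proves the first claim.

*The limit law.* Let $\Delta\le1/2$, so that $\kappa_\alpha\to0$. For $\alpha'>\alpha$ we have $Z_{\alpha'}=Z_\alpha$ on $\Omega_\alpha$. Define $Z^*=Z_\alpha$ on $\Omega_\alpha$, and $Z^*=0$ outside $\bigcup_\alpha\Omega_\alpha$. Then $\mathbb E_0Z^*=\lim(1-\kappa_\alpha)=1$, and

$$\mathbb E_0|Z_\alpha-Z^*|\le2\kappa_\alpha,\qquad \mathbb E_0|Z^h_T-Z^h_{T_\alpha}|\le2\,\mathbb Q^h(\Omega_\alpha^c).$$

Hence $\limsup_h\mathbb E_0|Z_T^h-Z^*|\le4\kappa_\alpha$ for every $\alpha$. The law $\mathbb Q^*=Z^*\mathbb P_0$ has the stated properties. ∎

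### B. Cost

The limiting controller makes no use of its tolerance. It is also less efficient than a controller that was given none. Define

$$\Lambda(\Delta,p_0)=\int_0^{p_0}\!\!\int_x^1\Big(\frac{z\wedge\Delta}{z(1-z)}\Big)^2\exp\Big(-2\int_x^zb\Big)\,dz\,dx. \tag{11}$$

**Theorem 2 (Cost of replanning).** Under Assumptions 1 and 2,

$$\liminf_{h\to0}J(\mathbb Q^h)\ge J_{\rm hard}+\lambda\Lambda(\Delta,p_0). \tag{12}$$

For $\Delta<1/2$, the right side equals $J(\mathbb Q^*)$, and $\Lambda$ is finite, positive and strictly increasing in $\Delta$. For $\Delta\ge1/2$ we have $\Lambda=\infty$, so $J(\mathbb Q^h)\to\infty$.

*Proof.* By (8), the integrand of (11) has order $(1-z)^{-2\Delta}$ near $z=1$. It is therefore integrable exactly when $\Delta<1/2$. Increasing $\Delta$ decreases $b$ and increases $z\wedge\Delta$, strictly for $z>\Delta$. This proves the claims about $\Lambda$.

Put $H_\alpha=H(\mathbb Q_\alpha|\mathbb P_0)$. Conditional Jensen's inequality, (9) and Fatou's lemma give

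$$\liminf_{h\to0}H(\mathbb Q^h|\mathbb P_0)\ge\liminf_{h\to0}\mathbb E_0\big[Z^h_{T_\alpha}\log Z^h_{T_\alpha}\big]\ge H_\alpha. \tag{13}$$

For continuous $\varphi\ge0$ on $[0,\alpha]$, set $I_\alpha(\varphi)=\frac12\mathbb E_{\mathbb Q_\alpha}\int_0^{T_\alpha}\varphi(P)\,d\langle P\rangle$. Then

$$I_\alpha(\varphi)=\int_0^\alpha s(p_0\wedge z)\Big(1-\frac{s(p_0\vee z)}{s(\alpha)}\Big)\frac{\varphi(z)}{s'(z)}\,dz. \tag{14}$$

Indeed, as a function $U$ of $p_0$, the right side solves $U''-2bU'=-\varphi$ and vanishes at $0$ and $\alpha$. Itô's formula and (10) give (14). In particular $\langle P\rangle_{T_\alpha}$ is $\mathbb Q_\alpha$-integrable, so (9) and (10) give $H_\alpha=I_\alpha(b^2)$.

Suppose $\Delta\ge1/2$. As $\alpha\uparrow1$, the integrand in (14) with $\varphi=b^2$ increases to a function of order $(1-z)^{-1}$ near $1$. For $\Delta>1/2$ this uses $s(1)-s(z)\asymp(1-z)^{2\Delta-1}$. Thus $H_\alpha\to\infty$, which proves (12) in this case.

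Suppose $\Delta<1/2$, and put

$$\tilde b(p)=\frac1{1-p}-b(p)=\frac{p\wedge\Delta}{p(1-p)}.$$

By (10), the drift of $-\log(1-P_t)$ is $\frac12(\tilde b^2-b^2)(P_t)\,d\langle P\rangle_t$. Taking expectations at $T_\alpha$ gives

$$H_\alpha=-\log(1-p_0)+I_\alpha(\tilde b^2)+\kappa_\alpha\log(1-\alpha).$$

The last term tends to zero, because $\kappa_\alpha\asymp(1-\alpha)^{1-2\Delta}$. Monotone convergence and Fubini's theorem give

$$I_\alpha(\tilde b^2)\to\int_0^1 s(p_0\wedge z)\frac{\tilde b(z)^2}{s'(z)}\,dz=\Lambda(\Delta,p_0).$$

With (2) and (13), this proves (12).

Finally, the $L^1$ limits in Theorem 1 give $\mathbb E_0[Z^*\mid\mathcal F_{T_\alpha}]=Z_\alpha$. Jensen's inequality yields $H(\mathbb Q^*|\mathbb P_0)\ge\lim H_\alpha$. Since $Z_\alpha\to Z^*$ in $L^1$, Fatou's lemma yields the reverse inequality. ∎

**Corollary 1.** Under Assumptions 1 and 2, for every $\Delta\in(0,1)$ and all sufficiently small $h$, the hard-constrained optimum is strictly cheaper than fixed-deadline replanning with tolerance $\Delta$, and is at least as safe.

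**Remark 1.** The dynamics, the costs and the safe set enter $\Lambda$ only through $p_0$. The results cover both degenerate unicycle models of [1], for costs as in Assumption 1 and $0<p_0<1$. They apply even if $p_0\le\Delta$, when the unconstrained optimum is already feasible.

**Remark 2.** If $y_0$ is kept, the conditional risk $\pi(P_t,y_0)$ is a martingale under the plan. Replanning with this martingale as the tolerance reproduces the original plan, which is the known remedy of adding the risk level to the state [6], [14]. Theorems 1 and 2 describe what happens when the level is instead reset to $\Delta$.

## IV. REPLANNING WITH A MOVING HORIZON

We now determine the order of the risk for the implemented controller (4). In this section $\mathbb P$ and $\mathbb E$ refer to its closed loop. Put

$$\delta=\sqrt h+\varepsilon,\qquad\rho=1-\Delta,\qquad\Sigma(z)=1+\int_z^1x^{-2\rho}\,dx .$$

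For $0<z\le1$,

$$\Sigma(z)\asymp\begin{cases}z^{-(1-2\Delta)},&\Delta<1/2,\\ 1+\log(1/z),&\Delta=1/2,\\ 1,&\Delta>1/2.\end{cases}$$

In all three cases,

$$\Sigma(\delta)\le C\,(z/\delta)\,\Sigma(z),\qquad\delta\le z\le1. \tag{15}$$

**Theorem 3 (Order of the closed-loop risk).** Let Assumptions 1–4 hold, and fix $\underline t>0$ and $A\ge1$. There are $c,C,\delta_0>0$, independent of $h$, $\varepsilon$ and the estimates, such that for all $\delta\le\delta_0$ and $t\ge\underline t$,

$$\mathbb P(\tau_D\le t)\le C\min\{1,\,t/\Sigma(\delta)\}. \tag{16}$$

If, in addition, either $\varepsilon\le A\sqrt h$, or $|u_k|\le A/\delta$ for all $k$, then

$$\mathbb P(\tau_D\le t)\ge c\min\{1,\,t/\Sigma(\delta)\}. \tag{17}$$

The proof uses $r_t:=r(X_t)$ as a distance to the boundary. Holding the control, lagging the multiplier and estimating the functionals all perturb its drift. The main point is that these perturbations are summable over dyadic distances, so they do not change the exponent.

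### A. Drift near the boundary

Let $K$ be large, and let $\delta$ be small in terms of $K$, with $K\delta<r(x_0)$. Until $K$ is fixed, constants do not depend on it. Define

$$\begin{aligned}\zeta_1&=\inf\{t:r_t\le K\delta\},\\ \zeta_2&=\inf\big\{t:\ |X_t-X_{t_k}|\ge\sqrt{\delta\,r_{t_k}},\ \text{where } t_k<t\le t_{k+1}\big\},\end{aligned}$$

and $\zeta=\zeta_1\wedge\zeta_2$. Thus $\zeta\le\tau_D$ is the first time that the state enters a thin layer or moves unusually far within one period. Put

$$\chi(z)=\sqrt z+\sqrt{\delta/z},\qquad\text{so that}\qquad\int_\delta^1\chi(z)\,\frac{dz}z\le4. \tag{18}$$

**Lemma 2.** There is $r_*\in(0,1)$ such that the following holds for large $K$. If $t_k<\zeta$ and $t_k\le t\le t_{k+1}\wedge\zeta$, then $\frac12\le r_t/r_{t_k}\le2$ and $|u_k|\le C/r_{t_k}$. Where also $r_t\le r_*$,

$$dr_t=\sigma_t^2\,\frac{\rho+e_t}{r_t}\,dt+(\nabla r^\top B)(X_t)\,dW_t, \tag{19}$$

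with $\sigma_t^2=(\nabla r^\top a\nabla r)(X_t)\in[c,C]$ and $|e_t|\le C_1\chi(r_t)\le\frac12$.

*Proof.* Put $d_k=\sqrt{\delta/r_{t_k}}\le K^{-1/2}$. We have $|X_t-X_{t_k}|\le d_kr_{t_k}$, so (6) gives $|r_t/r_{t_k}-1|\le Cd_k$. This proves the first claim, and also gives $d_{k-1}\le(1+CK^{-1/2})d_k$. The errors in Assumption 4 are at most $d_k$.

The target $\hat y_k=y^*(\hat p_k)$ is a $1$-Lipschitz function of $\log(\hat v_k/\hat r_k)$. Hence $|\hat y_k-\hat y_{k-1}|\le C_0d_k$. We claim that

$$|y_k-\hat y_k|\le C'd_k,\qquad C'=2C_0/(1-\theta). \tag{20}$$

This holds for $k=0$. If it holds for $k-1$, then for large $K$,

$$|y_{k-1}-\hat y_k|\le(C'+2C_0)\,d_k\le1.$$

Lemma 1 completes the induction, since $\theta(C'+2C_0)=\theta(2-\theta)C'\le C'$.

With $\pi_k=\pi(\hat p_k,y_k)$, the fraction in (4) equals

$$(1-\pi_k)\frac{\hat r_k'}{\hat r_k}+\pi_k\frac{\hat v_k'}{\hat v_k}.$$

This gives $|u_k|\le C/r_{t_k}$.

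If $r_*$ is small and $r_t\le r_*$, then $\hat p_k>\Delta$, so $\pi(\hat p_k,\hat y_k)=\Delta$. By (20), $|\pi_k-\Delta|\le Cd_k$. The matching condition and the Lipschitz bounds now give

$$G(X_t)u_k=\rho\,\frac{(a\nabla r)(X_t)}{r_t}+O\Big(1+\frac{d_k}{r_t}\Big).$$

By (6), $\nabla r^\top a\nabla r$ is bounded below on $\{r\le r_*\}$ for small $r_*$. Itô's formula yields (19) with $|e_t|\le C(r_t+d_k)\le C_1\chi(r_t)$. Decreasing $r_*$ and increasing $K$ makes this at most $1/2$. ∎

For a $C^2$ function $F$, write $\mathcal AF$ for the drift of $F(r_t)$ before $\zeta$. Let $N=2C_1+2$. For $\delta\le z\le\ell\le r_*$, define

$$F_\ell^\pm(z)=\int_z^\ell x^{-2\rho}\exp\Big(\mp N\int_x^\ell\chi(w)\frac{dw}w\Big)dx .$$

By (18),

$$F^+_\ell(z)\le\int_z^\ell x^{-2\rho}dx\le F^-_\ell(z)\le e^{8N}F^+_\ell(z). \tag{21}$$

These functions satisfy $F''/F'=(-2\rho\pm N\chi)/z$. By (19),

$$\mathcal AF_\ell^\pm=-\frac{\sigma_t^2\,|(F_\ell^\pm)'(r_t)|}{r_t}\Big(e_t\pm\frac N2\chi(r_t)\Big).$$

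Consequently, where $r_t\le\ell$,

$$\mathcal AF^+_\ell\le0,\qquad\mathcal AF^-_\ell\ge c\,r_t^{-2\rho-1/2}, \tag{22}$$

with $c$ independent of $\ell$.

### B. Upper bound

**Lemma 3.** For all $t\ge0$,

$$\mathbb P(\zeta=\zeta_1\le t)\le CK\,\frac{1+t}{\Sigma(\delta)},\qquad\mathbb P(\zeta=\zeta_2\le t)\le\frac C{K^2}\,\frac{1+t}{\Sigma(\delta)}. \tag{23}$$

*Proof.* Let $\psi$ be a smooth cutoff equal to $1$ below $r_*/3$ and to $0$ above $r_*/2$, and put $V=1+\psi F^+_{r_*}$. By (21), $V\asymp\Sigma$ on $[\delta,1]$. Below $r_*/3$ we have $\mathcal AV\le0$. Above that level, $V'$, $V''$ and the control are uniformly bounded, so $\mathcal AV\le C$. Hence

$$\mathbb E\,\Sigma(r_{t\wedge\zeta})\le C(1+t). \tag{24}$$

Markov's inequality and (15), with $z=K\delta$, give the first bound.

For the second, work on $\{t_k<\zeta\}$. Up to $t_{k+1}\wedge\zeta$, the drift moves $X$ by at most

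$$Ch/r_{t_k}\le CK^{-3/2}\sqrt{\delta r_{t_k}}\le\tfrac12\sqrt{\delta r_{t_k}}.$$

Since $B$ is bounded on $\overline D$ and $h\le\delta^2$, the exponential martingale inequality gives

$$\begin{aligned}\mathbb P\big(\zeta=\zeta_2\le t_{k+1}\mid\mathcal F_{t_k}\big)&\le Ce^{-c\delta r_{t_k}/h}\\ &\le C\Big(\frac h{\delta r_{t_k}}\Big)^5\le Ch\,\delta^3r_{t_k}^{-5}.\end{aligned}$$

Sum over $t_k<t\wedge\zeta$. By Lemma 2, each term except the last is comparable to an integral over its period, and the last is at most $C(\delta/r_{t\wedge\zeta})^3$. Thus

$$\mathbb P(\zeta=\zeta_2\le t)\le C\,\mathbb E\Big[\int_0^{t\wedge\zeta}\delta^3r_{t'}^{-5}\,dt'+(\delta/r_{t\wedge\zeta})^3\Big].$$

Where $r_t\le r_*$, the drift of $(\delta/r_t)^3$ equals $\sigma_t^2(6-3\rho-3e_t)\delta^3r_t^{-5}$. Elsewhere it is $O(\delta^3)$. It is therefore at least $c\delta^3r_t^{-5}-C\delta^3$ throughout, and Itô's formula gives

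$$\mathbb P(\zeta=\zeta_2\le t)\le C\,\mathbb E(\delta/r_{t\wedge\zeta})^3+C\delta^3t .$$

By (15), $(\delta/z)^3\le CK^{-2}\Sigma(z)/\Sigma(\delta)$ for $K\delta\le z\le1$. Apply this with $z=r_{t\wedge\zeta}$ and with $z=1$, and use (24). ∎

Since $\zeta\le\tau_D$, fixing any large $K$ in Lemma 3 proves (16).

### C. Lower bound

We use a standard support estimate.

**Lemma 4.** Let $Y$ be a scalar Itô process which, on $[0,1/L]$ and up to a stopping time, has drift bounded by $L$ and satisfies $d\langle Y\rangle_t\ge dt/L$. Conditionally on the initial $\sigma$-field, the following has probability at least $c(L)>0$: by time $1/L$ the process has been stopped or has fallen by $L$, without first rising by more than $2$.

*Proof.* The drift contributes at most $1$. The martingale part is a time-changed Brownian motion, whose clock reaches $L^{-2}$ by time $1/L$ unless stopping occurs. It suffices that this Brownian motion hits $-L-1$ before $1$ and before time $L^{-2}$. ∎

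*Proof of (17).* Put $\vartheta=\min(\underline t,1)/4$, and assume $\delta^2\le\vartheta$. By monotonicity in $t$, it suffices to treat $4\vartheta\le t\le\Sigma(\delta)$.

*Step 1: a short time window.* By (21), $F_\ell^+(z)\le\ell z^{-2\rho}$. In view of (22), we can fix $\ell\le r_*$, independently of $K$ and $\delta$, such that

$$\mathcal AF_\ell^-\ge e^{8N}F_\ell^+(r_t)/\vartheta\qquad\text{where }r_t\le\ell. \tag{25}$$

We claim that for every replanning time $t_j$,

$$\mathbb P(\zeta\le t_j+2\vartheta\mid\mathcal F_{t_j})\ge c/\Sigma(\delta). \tag{26}$$

Assume $\zeta>t_j$, and let $\nu$ be the first time at or after $t_j$ at which $r\le\ell/2$. Before $\nu\wedge\zeta$, the drift of $X$ is bounded by $C/\ell$. Apply Lemma 4 to the first coordinate of $X$, with $L$ also exceeding $\operatorname{diam}D$ and $1/\vartheta$. It gives $\nu\wedge\zeta\le t_j+\vartheta$ with conditional probability at least $c$.

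On $\{\nu<\zeta\}$, consider

$$U_{t'}=F_\ell^-(r_{t'})-e^{8N}\,\frac{t'-\nu}\vartheta\,F_\ell^+(r_{t'}),\qquad t'\ge\nu.$$

Stop it at $\zeta$, at $\nu+\vartheta$, or when $r$ reaches $\ell$, whichever comes first. By (22) and (25), it is a bounded submartingale. It starts at a value of at least $F_\ell^-(\ell/2)\ge\ell/2$. By (21), its final value is at most $C\Sigma(\delta)$, and is nonpositive unless it was stopped by $\zeta$. Therefore

$$\mathbb P(\zeta\le\nu+\vartheta\mid\mathcal F_\nu)\ge c/\Sigma(\delta),$$

and (26) follows.

*Step 2: reaching the layer.* The interval $[0,t-\vartheta]$ contains at least $t/(8\vartheta)$ consecutive blocks of length $h\lceil2\vartheta/h\rceil\le3\vartheta$. Applying (26) to each block gives

$$\mathbb P(\zeta\le t-\vartheta)\ge1-\big(1-c/\Sigma(\delta)\big)^{t/(8\vartheta)}\ge c'\,t/\Sigma(\delta),$$

with $c'$ independent of $K$. Now fix $K$ so large that the second bound in (23) is at most half of this quantity for all $t\ge4\vartheta$. Then

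$$\mathbb P(\zeta=\zeta_1\le t-\vartheta)\ge c'\,t/(2\Sigma(\delta)). \tag{27}$$

*Step 3: crossing the layer.* Let $\mu$ be the first replanning time $t_k<\zeta$ with $r_{t_k}\le2K\delta$. This is a stopping time. By Lemma 2, $\mu\le t-\vartheta$ on the event in (27).

On $[\mu,\mu+\delta^2/(1+A)^2]$ the control is bounded by $C/\delta$. Under the hypothesis $|u_k|\le A/\delta$ this is immediate. Under the hypothesis $\varepsilon\le A\sqrt h$, the interval lies within one period, and Lemma 2 bounds the held control.

Consider $Y_{t'}=r_{\mu+\delta^2t'}/\delta$, stopped when $r$ reaches $0$ or $r_*$. It satisfies the hypotheses of Lemma 4 with some $L>\max\{2K,(1+A)^2\}$ independent of $\delta$. It starts at or below $2K$, so it cannot fall by $L$. If $(2K+2)\delta<r_*$, it cannot reach the upper stopping level without rising by more than $2$.

Hence $\mathbb P(\tau_D\le\mu+\delta^2\mid\mathcal F_\mu)\ge c$ on $\{\mu<\infty\}$. Together with (27), this proves (17). ∎

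## V. COMPARISON OF REPLANNING REGIMES

### A. Required accuracy of the exit functionals

**Corollary 2.** Let Assumptions 1–4 hold with $\Delta<1/2$ and $\varepsilon=O(h^\kappa)$ for some $\kappa>0$. For each fixed $t>0$,

$$\mathbb P(\tau_D\le t)=O\big(h^{(1-2\Delta)\min(\kappa,1/2)}\big).$$

If $\kappa\ge1/2$, every such estimator has risk of exact order $h^{1/2-\Delta}$. If $\kappa<1/2$, the stated order is attained by some such estimator.

*Proof.* The first two claims follow from Theorem 3. For the last, take $\hat r_k=r(X_{t_k})+\varepsilon$ with $\varepsilon=h^\kappa$, and let the other estimates be exact. Assumption 4 holds, since $\varepsilon/r\le\sqrt{\varepsilon/r}$ for $r\ge\varepsilon$. Moreover $|u_k|\le C/\varepsilon\le2C/\delta$, so (17) applies. ∎

**Remark 3.** For terminal tube exponent one, [1] gives exit-functional error exponents of $1/4$ for Euler–Maruyama, nearly $1/2$ for the adaptive order-1 method, and nearly $3/4$ for the order-1.5 method. Using these in Corollary 2 requires bounds uniform in the initial state, which we do not prove. The corollary does show that, once Assumption 4 holds with $\varepsilon=O(\sqrt h)$, no further improvement of the propagator changes the order of the risk.

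**Remark 4.** Monte Carlo estimates may violate Assumption 4 with a small probability $\epsilon_0$ per period. Comparison with the controller that substitutes exact values at those periods shows that this adds at most $(1+t/h)\epsilon_0$ to (16).

### B. Summary of the cases

Table I collects the results. For the tolerance $\Delta=0.1$ used in [1], the elliptic moving-horizon risk has order $h^{0.4}$. The violation rates near $0.1$ in [1] are reported at a single converged multiplier, and are consistent with the first row.

**Table I.** Behavior as $h\to0$. The last row requires Assumptions 3 and 4, with $\varepsilon=O(\sqrt h)$.

| | $\Delta<1/2$ | $\Delta=1/2$ | $\Delta>1/2$ |
|---|---|---|---|
| Risk of a single plan | $p_0\wedge\Delta$ | $p_0\wedge\Delta$ | $p_0\wedge\Delta$ |
| Fixed deadline: $\limsup$ of risk | $0$ | $0$ | $\le s(p_0)/s(1)$ |
| Fixed deadline: $\liminf$ of $J-J_{\rm hard}$ | $\ge\lambda\Lambda>0$ | $\infty$ | $\infty$ |
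| Moving horizon: risk over a fixed time | $\asymp h^{1/2-\Delta}$ | $\asymp1/\log(1/h)$ | $\asymp1$ |

## VI. CONCLUSION

This paper analyzed CC-PIC when the chance constraint is solved again at every period. With a fixed deadline and $\Delta<1/2$, fast replanning removes all risk in the limit, at a cost above the hard-constrained optimum that grows with the tolerance. With a moving horizon and smooth elliptic data, the remaining risk for $\Delta<1/2$ is governed by the replanning period and the rollout error, and the tolerance sets its exponent. Questions left open include the leading constant in Theorem 3, the rate of convergence in Theorem 1, and the moving-horizon exponent for degenerate models such as the lifted-actuator unicycle.
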